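# Simplex Constrained Likelihood Estimation via a Convexified Information Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a mixture of $p$ known densities from $n$ i.i.d. observations, under squared Hellinger loss. In least squares with a well-conditioned design, the simplex constraint regularizes by itself. For a likelihood with an arbitrary dictionary of densities it does not: maximum likelihood can have constant error when the minimax risk is $O(1/n)$. We show that one convex penalty, a relaxed count of the components in use, repairs this for every dictionary. The estimator reads only the likelihood values and takes $O(n^3p^2\log p)$ operations. With no assumption on the densities, its risk $\varepsilon$ at any true mixture is at most $C\log^5(np)$ times the sum of $1/n$ and the minimax risk over the mixtures within squared Hellinger distance $\varepsilon$ of the truth. Misspecification adds $C\log^4(np)$ times the approximation error. It follows that the minimax risk of every such model is determined, up to a factor $C\log^5(np)$ and an additive $1/n$, by an effective rank of its Fisher information.

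**Keywords:** simplex constraint, mixture density estimation, self-regularization, information criterion, local minimax risk

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from

$$f_{w^*}=\sum_{j=1}^p w_j^*f_j,\qquad w^*\in\Delta:=\{w\in\mathbb R^p:\ w\ge0,\ \mathbf 1^\top w=1\},$$

where the dictionary $f_1,\dots,f_p$ consists of known probability densities on a $\sigma$-finite measure space. This model covers topic proportions, deconvolution on a grid, and combinations of probabilistic forecasters. The dictionary may be much larger than the sample. The standard estimator is the maximum likelihood estimator (MLE), which solves

$$\max_{w\in\Delta}\ \sum_{i=1}^n\log f_w(X_i).\tag{1}$$

Chen, Zhu, Zhu and Wang (2025) study the least squares counterpart of (1). Under restricted strong convexity, they show that projected gradient iterates reach a Lasso-type error without a penalty. Under incoherence and a minimal signal condition, they recover the support by screening with an information criterion. They close by asking about weaker design conditions and other statistical models.

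For mixture likelihoods, we ask what remains when the conditions are removed altogether. *Can one efficient procedure, on every dictionary and at every truth, be nearly as accurate as the local difficulty of the problem allows?* In this generality the weights need not be identifiable, so we measure the error of the density.

### 1.1 Regularized methods

The tests of Le Cam (1973) and Birgé (1983), and the mixtures of Yang and Barron (1999), attain rates governed by metric entropy. They work with a net of the model, whose size can be exponential. Compton et al. (2026) obtained the optimal worst-case rate for dictionaries of a given size, without bounds on density ratios. A particular dictionary can be far easier than the worst one.

Efficient methods have needed assumptions. The greedy method of Li and Barron (1999) has guarantees that depend on density ratios. The $\ell_1$-penalized method of Bunea et al. (2010) uses coherence conditions for its fast rates.

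The closest result we know concerns Gaussian regression. Zhang (2013) gave a polynomial-time estimator whose worst-case prediction risk over an $\ell_1$ ball is within $O(\log p)$ of minimax for every design; see also the recent preprint arXiv:2612.45530. Zhang's argument uses a fixed Euclidean geometry. For mixtures, the geometry varies with the unknown density and the scores are unbounded.

### 1.2 Regularization-free methods

Self-regularization by sign and simplex constraints was established for least squares by Meinshausen (2013), Slawski and Hein (2013), and Li et al. (2020). Prasadan and Neykov (2024) study when least squares over a convex set is minimax.

For (1), van de Geer (1996) derived rates under entropy conditions. Dalalyan and Sebbar (2018) proved sparse oracle inequalities under boundedness and compatibility conditions. Polyanskiy and Wu (2020) bounded the number of atoms of the MLE in univariate exponential families. Some restriction is needed, since maximum likelihood can be inconsistent (Bahadur, 1958).

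### 1.3 Proposal and contribution

An information criterion charges for each component that is used. We instead charge each component for the largest responsibility it takes for any single observation. This gives a concave maximization problem, which we call the convexified information criterion (CIC).

1. **Near-optimality for every dictionary.** A polynomial-time algorithm for CIC is locally minimax at every true mixture, up to a factor $C\log^5(np)$ and an additive $1/n$ in the benchmark (Theorem 8). We know of no earlier polynomial-time estimator with a polylogarithmic guarantee for arbitrary dictionaries, even relative to the global minimax risk.
2. **A formula for the minimax risk.** With the same losses, the risk equals the largest effective rank of the Fisher information, divided by $n$ (Corollary 9).
3. **The reach of self-regularization.** The unpenalized MLE can fail completely with $p=n^2+2$ (Proposition 5). If the model is correct and the likelihood ratios to the truth are at most $B$, it is locally minimax up to a factor $C\log^4(np)$ and an additive $B/n$ in the benchmark (Theorem 6).

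### 1.4 Outline of the paper

Section 2 defines the estimator. Section 3 states the guarantees, Section 4 gives examples, and Section 5 discusses their limits. The proofs are in the appendix.

### 1.5 Notations

We assume $n,p\ge2$ and put $L=\log(np)$. The squared Hellinger distance is $h^2(f,g)=\int(\sqrt f-\sqrt g)^2\le2$. We write $\odot$ for the coordinatewise product and $\|w\|_0$ for the number of nonzero entries of $w$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2. Methodology

### 2.1 The convexified information criterion

Let $\ell_{ij}=f_j(X_i)/\max_l f_l(X_i)$, with $\ell_{ij}=1$ if the denominator vanishes. Let $q$ be an $n\times p$ matrix with rows in $\Delta$. We read $q_{ij}$ as the responsibility of component $j$ for observation $i$. Define

$$F(w,q)=\sum_{i,j}q_{ij}\log\frac{w_j\ell_{ij}}{q_{ij}}-\lambda s(q),\qquad s(q)=\sum_{j=1}^p\max_i q_{ij},\tag{2}$$

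where terms with $q_{ij}=0$ are zero. The function $F$ is jointly concave. For fixed $q$, it is maximized over $w\in\Delta$ by the column averages $\bar q_j=n^{-1}\sum_iq_{ij}$. We write $F(q)=F(\bar q,q)$, which is again concave.

**Remark 1** The first term of (2) is the variational form of the log-likelihood behind the EM algorithm (Neal and Hinton, 1998). The penalty satisfies $s(q)\le\|\bar q\|_0$. It is the facility-location relaxation used in exemplar clustering (Elhamifar et al., 2012; Yen et al., 2015). Both ingredients are known. Our contribution is the statistical guarantee for their combination.

### 2.2 Projected gradient method

We first discard negligible likelihood values. Put $J_i=\{j:\ell_{ij}\ge(np)^{-4}\}$, and let $\mathcal Q$ be the set of matrices whose $i$th row is a probability vector supported on $J_i$. Define

$$F^\circ=\max_{q\in\mathcal Q}F(q),\qquad \mathcal Q'=\{q\in\mathcal Q:\ q_{ij}\ge1/(np)\text{ for }j\in J_i\}.$$

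**Algorithm 1** (Projected supergradient method for CIC)

1. Let row $i$ of $q^1$ be uniform on $J_i$, and set $T=n^2p$.
2. For $k=1,\dots,T-1$:
   - For each $j$, choose an index $i(j)$ maximizing $q^k_{ij}$.
   - Set $G_{ij}=\log(\bar q^k_j\ell_{ij}/q^k_{ij})-\lambda\mathbf 1\{i=i(j)\}$ for $j\in J_i$, and $G_{ij}=0$ otherwise.
   - Let $q^{k+1}$ be the Euclidean projection of $q^k+G/(4\lambda np)$ onto $\mathcal Q'$.
3. Set $\hat q=T^{-1}\sum_kq^k$ and output its column averages $\hat w$.

**Proposition 2** *If $\lambda\ge L$, then $F(\hat q)\ge F^\circ-15\lambda$. Given the values $f_j(X_i)$, the algorithm uses $O(n^3p^2\log p)$ arithmetic operations, comparisons and logarithms.*

## 3. Theoretical Properties

### 3.1 Conditions

**(C1)** The observations are i.i.d. with some density $f^*$.

**(C2)** $f^*=f_{w^*}$ for some $w^*\in\Delta$.

**(C3)** For some $B\ge1$, we have $f_j\le Bf^*$ on $\{f^*>0\}$ for all $j$.

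The main results need only (C1). Conditions (C2) and (C3) are used for the unpenalized MLE.

It is convenient to multiply all squared distances and risks by $n$. Put

$$\delta=n\min_{w\in\Delta}h^2(f_w,f^*),\qquad \mathcal B(t)=\{w\in\Delta:\ nh^2(f_w,f^*)\le t\}.$$

**Definition 3** *The local minimax risk is*

$$R(t)=\inf_{\tilde f}\sup_{w\in\mathcal B(t)}n\,\mathbb E_wh^2(\tilde f,f_w),$$

*where $\mathbb E_w$ refers to a sample from $f_w$ and the infimum is over all density estimators. Let $I(w)$ be the matrix with entries $w_jw_l\int_{\{f_w>0\}}f_jf_l/f_w$, and let $\sigma_1,\dots,\sigma_p$ be its eigenvalues. Define*

$$N(w)=\sum_k\min(1,n\sigma_k),\qquad D(t)=1+\sup_{w\in\mathcal B(t)}N(w).$$

*Suprema over the empty set are zero.*

The competitors in $R(t)$ may know the ball $\mathcal B(t)$ and may use unlimited computation. The matrix $I(w)$ is the Fisher information for relative changes of the weights. Its effective rank $N(w)$ gives a lower bound on the risk.

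**Proposition 4** *For every $t>0$ and $w\in\mathcal B(t/4)$, we have $\min\{N(w)-1,t\}\le CR(t)$. Hence*

$$\min\{D(t/4),t\}\le CR(t)+2.\tag{3}$$

### 3.2 Self-regularization of maximum likelihood

The following example, in the tradition of Bahadur (1958), shows that the simplex constraint alone is not enough.

**Proposition 5** *For each $n$ there is a dictionary with $p=n^2+2$ and $R(\infty)\le6$, and a true mixture $f^*$, such that every MLE $w$ satisfies $h^2(f_w,f^*)\ge2-2/\sqrt n$ almost surely.*

In the example, components that are nearly indistinguishable as distributions each fit a separate observation. Bounded likelihood ratios limit this effect.

**Theorem 6 (Self-Regularization)** *Suppose (C1)–(C3) hold. Let $\check w$ be any measurable solution of (1), and put $\check t=n\mathbb Eh^2(f_{\check w},f^*)$. Then*

$$\check t\le CL^4\{R(\check t)+B\}.$$

### 3.3 Local minimax optimality of CIC

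From now on $\lambda=C_1L^4$, where $C_1$ is a sufficiently large absolute constant. This choice depends only on $n$ and $p$.

**Theorem 7 (Oracle Inequality)** *There is an absolute constant $C_2$ with the following property. Suppose (C1) holds and*

$$t\ge C_2\lambda\{LD(t)+\delta\}.\tag{4}$$

*With probability at least $1-3/n$, every $q$ with rows in $\Delta$ and $F(q)\ge F^\circ-t/64$ satisfies $nh^2(f_{\bar q},f^*)\le t$. In particular, the output of Algorithm 1 satisfies $n\mathbb Eh^2(f_{\hat w},f^*)\le2t$.*

Combining this with Proposition 4 gives the main result.

**Theorem 8 (Local Minimax Optimality up to Logarithms)** *Suppose (C1) holds, and put $\hat t=n\mathbb Eh^2(f_{\hat w},f^*)$. For every dictionary and every $f^*$,*

$$\hat t\le CL^5\{R(\hat t)+1\}+CL^4\delta.$$

When the model is correct, a large error of CIC at $f^*$ therefore forces every estimator to have a comparable error, up to the factor $CL^5$, at some mixture within that distance of $f^*$.

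**Corollary 9** *For every dictionary, with $N^*=\sup_{w\in\Delta}N(w)$,*

$$c(N^*-1)\le R(\infty)\le\sup_{w\in\Delta}n\mathbb E_wh^2(f_{\hat w},f_w)\le CL^5(N^*+1).$$

**Remark 10** Near a mixture of small effective rank, the weights can be rounded without bias to a sparse vector while the density hardly moves. This controls linear statistics, but it does not control the likelihood, as Proposition 5 shows. The penalty caps the contribution of each component to each observation. With these caps, the rounding is also stable at the sample points, and a contraction argument reduces the criterion to a linear statistic. The rounding is used only in the proof.

## 4. Examples

These examples are analytical. No numerical experiments are reported.

### 4.1 Regression with an arbitrary random design

Let $U\in[0,1]^p$ have any distribution, and let $Y\in\{0,1\}$ satisfy $\mathbb P(Y=1\mid U)=U^\top w^*$ with $w^*\in\Delta$. This is the simplex-constrained linear model with a binary response. Take $f_j(u,y)=u_j^y(1-u_j)^{1-y}$, as densities with respect to the law of $U$ times counting measure.

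Algorithm 1 never uses the dominating measure. Theorem 8 therefore compares it with estimators that know the design distribution. The same holds for mixtures of any $p$ known conditional densities.

### 4.2 Sparse weights

Suppose (C2) holds and $w^*$ has support $S$ of size $s$. Suppose also that $f_j\le Bf_l$ for all $j,l$, and that $h^2(f_w,f^*)\ge\mu\|w-w^*\|_2^2$ on $\Delta$. Jensen's inequality and $I(w)_{jj}\le Bw_j^2$ give

$$N(w)\le\sum_j\min\{1,nI(w)_{jj}\}\le s+\sqrt{nB}\,\|w_{S^c}\|_1.$$

Since $\|w_{S^c}\|_1\le\sqrt s\|w-w^*\|_2$, we have $D(t)\le1+s+\sqrt{Bst/\mu}$. Theorem 7 bounds the risk by $C(L^5s+L^{10}Bs/\mu)/n$. This is the usual sparse rate, with larger logarithmic factors.

### 4.3 Nonparametric mixtures

Let $\{g_\theta\}$ be a family of densities. Choose members $f_1,\dots,f_p$ so that each $g_\theta$ is within squared Hellinger distance $1/n$ of one of them. Joint convexity of $h^2$ gives $\delta\le1$ for every mixture $f^*$ of the family. Also, $R(t)$ is at most the local minimax risk of the full mixture model, so Theorem 8 holds with that benchmark.

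For example, take Gaussian location–scale mixtures in a fixed dimension, with means bounded by $n^a$ and covariance eigenvalues in $[n^{-a},n^a]$ for a fixed $a$. Then $p$, and hence the running time, is polynomial in $n$.

## 5. Conclusion and Discussion

One convex program estimates every mixture of a finite dictionary at its local minimax rate, up to a factor $C\log^5(np)$ and an additive $1/n$ in the benchmark.

The powers of the logarithm are not claimed to be sharp, and the theoretical value of $\lambda$ is likely conservative. The guarantees concern the density and do not imply support recovery. They also use the linearity of the likelihood in $w$, so they do not cover Gaussian or logistic regression with simplex-constrained coefficients.

## Appendix A. Technical Proofs

Write $P$ for expectation under $f^*$. On $\{f^*>0\}$, define $r_j=\min(f_j/f^*,H)$ with $H=n^2p$. For $a,b\ge0$, put

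$$\varphi(a,b)=\max_{0\le y\le b}y\log\frac{ea}{y}=\begin{cases}a,&a\le b,\\ b+b\log(a/b),&a>b,\end{cases}$$

with $\varphi(a,0)=0$. This function is continuous, jointly concave and positively homogeneous. It satisfies $\min(a,b)\le\varphi(a,b)\le a$.

Call $(w,\beta)$ *admissible* if $w\in\Delta$ and $\beta\ge w$. For such a pair, define the capped likelihood ratio and its discrepancy by

$$z=z_{w,\beta}=\sum_j\varphi(w_jr_j,\beta_j),\qquad d(w,\beta)=2-2P\sqrt z.$$

Since $1+\log H\le3L$,

$$0\le z\le f_w/f^*,\qquad \varphi(w_jr_j,\beta_j)\le3L\beta_j.\tag{5}$$

Consequently $Pz\le1$ and

$$h^2(f_w,f^*)\le d(w,\beta)=(1-Pz)+P(\sqrt z-1)^2.\tag{6}$$

Next put

$$\psi(z)=\min_{1/2\le\tau\le2}\{\log\tau-1+z/\tau\},\qquad \Psi=\min(\psi,\log H).$$

Then $\psi\ge\log$. The function $\Psi$ is concave, nondecreasing and 2-Lipschitz, with $\Psi(1)=0$. It is at least $-2$ on $[0,\infty)$ and constant on $[5L,\infty)$.

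On $[0,\frac12]$, $[\frac12,2]$ and $[2,\infty)$, the difference $z-1-\psi(z)$ equals $\log2-z$, $z-1-\log z$ and $z/2-\log2$, respectively. In each case it is at least $\frac12(\sqrt z-1)^2$. By (6),

$$P\Psi(z_{w,\beta})\le-\tfrac12d(w,\beta).\tag{7}$$

### A.1 Proof of Proposition 2

Jensen's inequality gives $F\le0$. For $q\in\mathcal Q$,

$$F(q)=\sum_{i,j}q_{ij}\log\ell_{ij}-\sum_{i,j}q_{ij}\log q_{ij}+n\sum_j\bar q_j\log\bar q_j-\lambda s(q)\ge-5nL-\lambda n\ge-6\lambda n.$$

Mix a maximizer over $\mathcal Q$ with $q^1$, giving $q^1$ weight $1/n$. The result lies in $\mathcal Q'$, so concavity gives $\max_{\mathcal Q'}F\ge F^\circ-6\lambda$.

On $\mathcal Q'$ we have $1/n\le\bar q_j/q_{ij}\le np$ for $j\in J_i$. The supergradient $G$ therefore has entries at most $6\lambda$ in absolute value. The squared diameter of $\mathcal Q'$ is at most $2n$. With step $\eta=1/(4\lambda np)$, the standard bound for the averaged projected supergradient method (Beck, 2017) gives

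$$\max_{\mathcal Q'}F-F(\hat q)\le\frac{2n}{2\eta T}+\frac\eta2\,36\lambda^2np\le9\lambda.$$

Each iteration makes $n$ projections onto translated and scaled simplices, at a cost of $O(p\log p)$ each. ∎

### A.2 Proof of Proposition 4

Assume $N(w)>1$. Let $J$ be the support of $w$ and $V=\{u\in\mathbb R^J:\sum_jw_ju_j=0\}$. For $0<\alpha\le1/2$ and $u\in V\cap[-1,1]^J$, put $f^u=f_{w\odot(\mathbf 1+\alpha u)}$.

Let $Q$ be the compression of $n\alpha^2I(w)$ to $V$, and write $\|u\|_Q^2=u^\top Qu$. Since $f_w/2\le f^u\le3f_w/2$, the Fisher information of the sample about $u$ is at most $2Q$, and

$$\tfrac16\|u-u'\|_Q^2\le nh^2(f^u,f^{u'})\le\tfrac12\|u-u'\|_Q^2.\tag{8}$$

Let $v$ be the sum of $\min(1,\sigma)$ over the eigenvalues $\sigma$ of $Q$. By interlacing and continuity, we can choose $\alpha$ to give $v$ any value in $(0,(N(w)-1)/4]$.

On $V\cap[-1,1]^J$, take the prior density proportional to

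$$\exp(-\|u\|_Q^2/2)\prod_j\cos^4(\pi u_j/2).$$

The Hessian of its negative logarithm is $Q$ plus the compression of $\operatorname{diag}(\pi^2\sec^2(\pi u_j/2))$.

Marginals of log-concave functions are log-concave. Hence the density of $u_j$ is $\cos^4(\pi u_j/2)$ times an even function that is nonincreasing in $|u_j|$. It follows that

$$\mathbb E\sec^2(\pi u_j/2)\le\frac{\int_{-1}^1\cos^2(\pi x/2)\,dx}{\int_{-1}^1\cos^4(\pi x/2)\,dx}=\frac43.$$

By integration by parts, the information matrix of the prior is the expected Hessian, which is at most $Q+14\,\mathrm{Id}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes error matrix below by the inverse of the sum of the expected sample information and the prior information. So every estimator $\tilde u$ satisfies

$$\mathbb E\|\tilde u-u\|_Q^2\ge\operatorname{tr}\{Q(3Q+14\,\mathrm{Id})^{-1}\}\ge v/17.$$

It remains to localize. The prior is centered and its Hessian is at least $Q+\mathrm{Id}$. Its covariance is therefore at most $(Q+\mathrm{Id})^{-1}$ (Brascamp and Lieb, 1976). This gives $\mathbb E\|u\|_Q^2\le v$. Borell's moment comparison for seminorms of log-concave vectors then gives $\mathbb E\|u\|_Q^4\le Cv^2$.

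Given a density estimator $\tilde f$, let $\tilde u$ minimize $h(\tilde f,f^u)$ over the parameters with $\|u\|_Q^2\le\kappa v$. If the true $u$ is in this set, (8) gives $\|\tilde u-u\|_Q^2\le24nh^2(\tilde f,f^u)$. Otherwise $\|\tilde u-u\|_Q^2\le4\|u\|_Q^2$. When $\kappa v\le t/4$, the weights corresponding to this set lie in $\mathcal B(t)$, and so

$$v/17\le24R(t)+4Cv/\kappa.$$

Take $\kappa$ to be a large absolute constant and $v=\min\{(N(w)-1)/4,\ t/(4\kappa)\}$. ∎

### A.3 Proof of Proposition 5

Let $m=n^2+1$, and work on $\{0,1,\dots,m\}$ with point masses $e_j$. The dictionary consists of $f_0$, the uniform distribution on $\{1,\dots,m\}$, and

$$f_j=(1-1/n)e_0+e_j/n,\qquad 1\le j\le m.$$

For any $w$, let $\gamma=1-f_w(0)$ and $g_\gamma=(1-\gamma)e_0+\gamma f_0$. Then $h^2(f_w,g_\gamma)\le\|f_w-g_\gamma\|_1\le2/n$. Let $\hat\gamma$ be the fraction of nonzero observations. Bounding $h^2$ by the $\chi^2$ divergence gives $\mathbb E_wh^2(g_{\hat\gamma},g_\gamma)\le1/n$. Thus $R(\infty)\le6$.

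Now let $f^*=f_0$. If $w_0>0$, divide that weight equally among the at most $n$ components indexed by observed values. The likelihood of each observation increases by at least $w_0/n^2-w_0/m>0$. So every MLE has $w_0=0$, and its mixture puts mass $1/n$ on the support of $f^*$. Cauchy–Schwarz gives $h^2(f_w,f^*)\ge2-2/\sqrt n$. ∎

### A.4 Proof of Theorem 7

We may assume $t\le2n$, since $h^2\le2$. Put $D=D(t)$ and $K=LD+\delta$. Take $C_1\ge\max(C_0,1)$, with $C_0$ from Lemma 12. The constants $C$ in this proof do not depend on $C_2$.

**Step 1: a sparse reference point.** Apply Lemma 11, with $\beta=\gamma=0$, to a minimizer of $h(f_w,f^*)$. Its hypothesis holds because (4) gives $\sqrt\delta+160L\sqrt D\le\sqrt t$. We obtain a deterministic $w^0\in\Delta$ with

$$\|w^0\|_0\le80D,\qquad nh^2(f_{w^0},f^*)\le CK.$$

Let $\rho=f_{w^0}/f^*$, and let $\bar\rho$ be $\rho$ clipped to $[1/4,2]$. Call observation $i$ *bad* if $\rho(X_i)<1/4$, and *good* otherwise. Let $n_b$ be the number of bad observations, and put $S=\sum_i\log\bar\rho(X_i)$.

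We have $2P(\sqrt\rho-1)=-h^2(f_{w^0},f^*)$ and $P(\sqrt\rho-1)^2\le h^2(f_{w^0},f^*)$. Pointwise,

$$\log\bar\rho\ge2(\sqrt\rho-1)-C(\sqrt\rho-1)^2,\qquad (\log\bar\rho)^2+\mathbf 1\{\rho<1/4\}\le C(\sqrt\rho-1)^2.$$

Since $K\ge L$, Bernstein's inequality shows that, with probability at least $1-1/n$,

$$S\ge-CK,\qquad n_b\le CK.\tag{9}$$

By Markov's inequality, $P(\max_jf_j>Hf^*)\le n^{-2}$. So with probability at least $1-1/n$,

$$r_j(X_i)=f_j(X_i)/f^*(X_i)\quad\text{for all }i,j.\tag{10}$$

Lemma 12 applies with $s=t/(4\lambda)$. We work on the event where its conclusion, (9) and (10) all hold. This event has probability at least $1-3/n$.

**Step 2: a lower bound on the optimum.** Put

$$F_0=\sum_{i\text{ good}}\log\frac{f^*(X_i)}{\max_lf_l(X_i)},\qquad w^1=\Big(1-\frac1n\Big)w^0+\frac{\mathbf 1}{np}.$$

Define $q^0\in\mathcal Q$ as follows. A bad row is a point mass at an index with $\ell_{ij}=1$. A good row is proportional to $w^0_jf_j(X_i)$ on $J_i$. In a good row, (10) shows that the discarded terms total at most

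$$(np)^{-4}Hf^*(X_i)\le f_{w^0}(X_i)/(2n).$$

In the unpenalized part of $F(w^1,q^0)-F_0$, a good row thus contributes at least $\log\rho(X_i)+\log(1-\frac1n)+\log(1-\frac1{2n})$. A bad row contributes at least $-L$. Also $s(q^0)\le80D+n_b$. Hence

$$F^\circ-F_0\ge S-2-Ln_b-\lambda(80D+n_b)\ge-C\lambda K.\tag{11}$$

**Step 3: a concave upper bound on the criterion.** For admissible pairs, define the concave function

$$U(w,\beta)=\sum_i\Psi(z_{w,\beta}(X_i))-\frac\lambda2\|\beta\|_1.$$

Let $q$ be as in the theorem. Set $w=\bar q$ and $\beta_j=w_j+2\max_iq_{ij}$.

Fix a good $i$, and write $a_j=w_jr_j(X_i)$. For $\tau\in[1/2,2]$, the numbers $y_j=\tau q_{ij}$ satisfy $y_j\le\beta_j$. Therefore

$$\sum_jq_{ij}\log\frac{a_j}{q_{ij}}=\log\tau-1+\frac1\tau\sum_jy_j\log\frac{ea_j}{y_j}\le\log\tau-1+\frac{z_{w,\beta}(X_i)}\tau.$$

By Jensen's inequality the left side is also at most $\log H$. So it is at most $\Psi(z_{w,\beta}(X_i))$.

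A bad row contributes at most $0\le\Psi(z_{w,\beta}(X_i))+2$ to $F(q)$. Summing over rows gives

$$F(q)-F_0\le U(w,\beta)+2n_b+\lambda/2.$$

By (9) and (11), for large $C_2$,

$$U(w,\beta)\ge-t/64-C\lambda K\ge-t/32.$$

**Step 4: localization.** Let $\beta^0$ equal $2$ on the support of $w^0$ and $0$ elsewhere. Wherever no ratio is truncated at $H$, we have $z_{w^0,\beta^0}\ge\min(\rho,2)$. Hence

$$U(w^0,\beta^0)\ge S-n_b-80\lambda D\ge-t/32,$$

$$d(w^0,\beta^0)\le h^2(f_{w^0},f^*)+2P(\sqrt\rho-\sqrt2)_++3/n^2\le CK/n.$$

Define the continuous function $W(w,\beta)=nd(w,\beta)+\lambda\|\beta\|_1$. Then $W(w^0,\beta^0)<t/4$.

Suppose that $W(w,\beta)>t/4$. Some point on the segment between the two pairs then has $W=t/4$. At that point, concavity gives $U\ge-t/32$, whereas Lemma 12 gives

$$U\le-W/2+t/16=-t/16.$$

This is a contradiction. By (6), $nh^2(f_w,f^*)\le W(w,\beta)\le t/4$.

Finally, $15\lambda\le t/64$, so Proposition 2 shows that the conclusion applies to $\hat q$. The exceptional event contributes at most $6\le t$ to $n\mathbb Eh^2(f_{\hat w},f^*)$. ∎

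### A.5 Proofs of Theorem 8, Corollary 9 and Theorem 6

**Theorem 8.** Assume $\hat t>0$. The value $t=\hat t/4$ cannot satisfy (4), because Theorem 7 would then give $\hat t\le\hat t/2$. Hence

$$\hat t<4C_2\lambda\{LD(\hat t/4)+\delta\}.$$

By (3), either $D(\hat t/4)$ or $\hat t$ is at most $CR(\hat t)+2$. The claim follows in both cases. ∎

**Corollary 9.** The first inequality is Proposition 4 with $t$ large, and the second holds by definition. The third is Theorem 7 with $\delta=0$ and $t=C_2\lambda L(N^*+1)$. ∎

**Theorem 6.** Suppose $C_0L^4(D(t)+B)\le t\le2n$, so that $B\le H$. For $\beta=Bw$, condition (C3) gives

$$z_{w,\beta}=f_w/f^*,\qquad d(w,\beta)=h^2(f_w,f^*),\qquad \log z_{w,\beta}\le\Psi(z_{w,\beta}).$$

Apply Lemma 12 with $s=B$. On its event, every $w$ with $nh^2(f_w,f^*)=t/4$ has smaller likelihood than $w^*$. By concavity of the log-likelihood, $\check w\in\mathcal B(t/4)$ on that event. Thus $\check t\le2t$, a bound that is trivial when $t>2n$.

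If $\check t>0$, taking $t=\check t/4$ shows that $\check t<4C_0L^4\{D(\check t/4)+B\}$. Now apply (3). ∎

### A.6 Technical Lemmas

The first lemma sparsifies a mixture by repeated partial coloring. Iterated halving appears in the work of Talagrand (1990) on subspaces of $L_1$. Obtaining a partial coloring by projecting a Gaussian vector is due to Rothvoss (2017).

**Lemma 11 (Unbiased sparsification)** *Let $w\in\Delta$, $\beta\in\mathbb R_+^p$, $\gamma\in\mathbb R^p$ and $D\ge1$. Suppose that $1+N(w')\le D$ whenever $w'\in\Delta$ and $\sqrt n\,h(f_{w'},f_w)\le160L\sqrt D$. Then there is a random vector $m\ge0$ with $\mathbb Em=\mathbf 1$ and the following properties.*

*(a) Almost surely, $m\odot w\in\Delta$, $\langle m-\mathbf 1,\beta\rangle=\langle m-\mathbf 1,\gamma\rangle=0$, and $\|m\|_0\le80D+\|\beta\|_1$.*

*(b) Almost surely, $\sqrt n\,h(f_{m\odot w},f_w)\le160L\sqrt D$. Also, $n\mathbb Eh^2(f_{m\odot w},f_w)\le CLD$.*

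*(c) For every fixed $b$ with $0\le b\le3L\beta$ and every $y>0$, each of the events*

$$\langle m,b\rangle>2\|b\|_1+y,\qquad \langle m,b\rangle<\tfrac12\|b\|_1-y$$

*has probability at most $\exp(-cy/L^2)$.*

**Proof** Start from $m=\mathbf 1$. Call $j$ *active* if $m_j>0$ and $m_j\beta_j<1$. While the number $a$ of active coordinates exceeds $80D$, perform the following round.

**One round.** Put $w'=m\odot w$, and suppose $1+N(w')\le D$. Let $V$ be the space of vectors supported on the active coordinates that are orthogonal to

- the vectors $\mathbf 1$, $w'$, $m\odot\beta$ and $m\odot\gamma$, and
- all eigenvectors of $nI(w')$ with eigenvalue greater than one.

Its codimension in $\mathbb R^a$ is at most $N(w')+4\le4D\le a/20$.

Let $g$ be standard Gaussian in $\mathbb R^a$, and let $u$ be the Euclidean projection of $20g$ onto $V\cap[-1,1]^a$. The map $g\mapsto u$ is odd and 20-Lipschitz. The Gaussian Poincaré and concentration inequalities give, for every vector $e$,

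$$\mathbb E\langle e,u\rangle^2\le400\|e\|_2^2,\qquad \mathbb E\exp\langle e,u\rangle\le\exp(200\|e\|_2^2).$$

Only eigenvalues at most one contribute to $nu^\top I(w')u$, so its mean is at most $400D$.

Let $k$ be the dimension of the smallest face of $V\cap[-1,1]^a$ containing $u$. The divergence of the projection onto a polyhedron equals this dimension almost everywhere (Meyer and Woodroofe, 2000). Gaussian integration by parts gives

$$20\,\mathbb Ek=\mathbb E\langle g,u\rangle\le a.$$

The number of active coordinates with $|u_j|<1$ is at most $k+a/20$. Two applications of Markov's inequality show that the event

$$nu^\top I(w')u\le1600D,\qquad \#\{j:|u_j|=1\}\ge3a/4$$

has probability at least $1/2$.

Condition $u$ on this symmetric event. Its conditional law is symmetric. Applying the exponential bound to $\cosh\langle e,u\rangle-1\ge0$ gives, under the conditional law,

$$\mathbb E\exp\langle e,u\rangle\le1+2\{\exp(200\|e\|_2^2)-1\}\le\exp(400\|e\|_2^2).\tag{12}$$

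Replace $m$ by $m\odot(\mathbf 1+u)$. Since $\sum_ju_j=0$, at least $a/4$ coordinates of $u$ equal $-1$, and those coordinates of $m$ become zero. Inactive coordinates stay inactive.

**Parts (a) and (b).** There are at most $4L$ rounds. If $f'$ and $f''$ are the mixtures before and after a round, then

$$h^2(f'',f')\le\mathrm{KL}(f''\|f')\le\chi^2(f''\|f')=u^\top I(w')u\le1600D/n.$$

By induction and the triangle inequality, all iterates stay in the ball where the hypothesis on $N$ holds. This also proves the first claim of (b).

The vectors $m$ form a martingale, and the linear constraints in (a) are preserved. At the end, at most $80D$ coordinates are active and at most $\|\beta\|_1$ have $m_j\beta_j\ge1$. This proves (a).

Conditionally on the past, $\mathbb Ef''=f'$, so

$$\mathbb E\,\mathrm{KL}(f''\|f_w)=\mathrm{KL}(f'\|f_w)+\mathbb E\,\mathrm{KL}(f''\|f').$$

Summing over the rounds proves the second claim of (b).

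**Part (c).** Let $M_k$ be the value of $\langle m,b\rangle$ after $k$ rounds. Add idle rounds so that there are exactly $\lfloor4L\rfloor$. Active coordinates satisfy $m_jb_j\le3L$, so (12) gives

$$\mathbb E[\exp(\theta M_{k+1})\mid\text{past}]\le\exp\{(\theta+1200L\theta^2)M_k\}.$$

Put $\theta_0=1/(19200L^2)$, and iterate $\theta\mapsto\theta+1200L\theta^2$ at most $4L$ times. From $\theta_0$, the iterates stay at most $2\theta_0$. From $-\theta_0$, they stay in $[-\theta_0,-\theta_0/2]$. The final $m$ therefore satisfies

$$\mathbb E\exp(\theta_0\langle m,b\rangle)\le\exp(2\theta_0\|b\|_1),\qquad \mathbb E\exp(-\theta_0\langle m,b\rangle)\le\exp(-\theta_0\|b\|_1/2).$$

Markov's inequality proves (c). ∎

**Lemma 12 (Uniform bound for capped likelihoods)** *There is an absolute constant $C_0$ with the following property. Suppose (C1) holds, $s\ge1$, and $C_0L^4(D(t)+s)\le t\le2n$. With probability at least $1-1/n$, every admissible $(w,\beta)$ with $nd(w,\beta)\le t/4$ and $\|\beta\|_1\le s$ satisfies*

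$$\sum_i\Psi(z_{w,\beta}(X_i))\le-\frac n2d(w,\beta)+\frac t{16}.$$

**Proof** Put $D=D(t)$. Let $\mathcal H$ be the class of functions $z_{w,\beta}$ in the statement, which we may assume nonempty. By (7), it suffices to show that

$$\Gamma=\sup_{z\in\mathcal H}\sum_i\{\Psi(z(X_i))-P\Psi(z)\}$$

exceeds $t/16$ with probability at most $1/n$. This supremum is measurable by continuity in $(w,\beta)$. Set $y=C_3L^3$ and $A=24y$, where $C_3$ is a large absolute constant.

**Step 1: a finite class of sparse functions.** For $z=z_{w,\beta}\in\mathcal H$, apply Lemma 11 with $\gamma_j=P\varphi(w_jr_j,\beta_j)$. Its hypothesis holds because $w\in\mathcal B(t/4)$ by (6), and $160L\sqrt D\le\sqrt t/2$. By homogeneity,

$$\tilde z:=z_{m\odot w,m\odot\beta}=\sum_jm_j\varphi(w_jr_j,\beta_j).$$

Thus $\mathbb E_m\tilde z=z$ pointwise, $P\tilde z=Pz$, and $m\odot w\in\mathcal B(t)$.

Write $\tilde a=f_{m\odot w}/f^*\ge\tilde z$. Using $(\sqrt{\tilde a}-\sqrt{\tilde z})^2\le\tilde a-\tilde z$ and (6), we get

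$$P(\sqrt{\tilde z}-1)^2\le2P(\sqrt{\tilde a}-1)^2+2(1-Pz)\le3t/n.$$

It follows that

$$P\{\min(\tilde z,A)-1\}^2\le12At/n.\tag{13}$$

Each $\tilde z$ has at most $80D+s$ nonzero terms, with parameters in $[0,2n]$. On the cone $0\le w_j\le\beta_j$, the term $\varphi(w_jr_j,\beta_j)$ is $H$-Lipschitz in each parameter, uniformly over the sample space.

Consider all functions $\min(\tilde z,A)$ of this sparse form that satisfy (13). They have a $1/n$-net $\mathcal V$ in the supremum norm, chosen among themselves, with

$$\log|\mathcal V|\le CL(D+s).$$

The set $\mathcal V$ does not depend on the data.

For $v,v'\in\mathcal V$, define $g_{v,v'}=v'$ on $\{v\le4y\}$ and $g_{v,v'}=A$ elsewhere. On $\{v>4y\}$ we have $A-1\le8(v-1)$. So (13) gives

$$0\le g_{v,v'}\le A,\qquad P(g_{v,v'}-1)^2\le CAt/n.\tag{14}$$

**Step 2: separating the large values.** Fix the sample, and write $z_i=z(X_i)$. For $v\in\mathcal V$, let $\mathcal H_v$ consist of those $z\in\mathcal H$ with

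$$z_i\le11y\ \text{ if }v(X_i)\le4y,\qquad z_i\ge y\ \text{ if }v(X_i)>4y.$$

These classes cover $\mathcal H$. Indeed, by (5), Lemma 11(c) and a union bound, some realization of $\tilde z$ satisfies $z_i/2-y\le\tilde z(X_i)\le2z_i+y$ for all $i$. If $v$ is a net point within $1/n$ of $\min(\tilde z,A)$, then $z\in\mathcal H_v$.

For $z\in\mathcal H_v$, put $\zeta_i=z_i$ if $v(X_i)\le4y$, and $\zeta_i=A$ otherwise. Since $\Psi$ is constant on $[y,\infty)$, we have $\Psi(\zeta_i)=\Psi(z_i)$.

If $v(X_i)\le4y$, then $A\ge2z_i+2y$, and Lemma 11(c) gives

$$\mathbb E_m(\tilde z(X_i)-A)_+\le\int_{2y}^\infty\exp(-cx/L^2)\,dx\le1/n.$$

Let $v'$ be a net point nearest to the random function $\min(\tilde z,A)$. By unbiasedness,

$$|\zeta_i-\mathbb E_mg_{v,v'}(X_i)|\le2/n\quad\text{for all }i.$$

So for any signs $\epsilon_i$,

$$\sup_{z\in\mathcal H_v}\sum_i\epsilon_i(\zeta_i-1)\le2+\max_{v'\in\mathcal V}\sum_i\epsilon_i\{g_{v,v'}(X_i)-1\}.\tag{15}$$

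**Step 3: contraction.** Let the $\epsilon_i$ be independent uniform signs. We use the following contraction principle (Ledoux and Talagrand, 1991, proof of Theorem 4.12). If $T\subset\mathbb R^n$ is bounded, $\Phi$ is convex and increasing, and $\phi$ is 1-Lipschitz with $\phi(0)=0$, then

$$\mathbb E\,\Phi\Big(\sup_{x\in T}\sum_i\epsilon_i\phi(x_i)\Big)\le\mathbb E\,\Phi\Big(\sup_{x\in T}\sum_i\epsilon_ix_i\Big).$$

With the sample fixed, apply it to each nonempty $\mathcal H_v$, taking $x_i=\zeta_i-1$ and $\phi(x)=\Psi(1+x)/2$. Summing over $v$ and using (15), we get for $\eta>0$

$$\mathbb E_\epsilon\exp\Big(2\eta\sup_{z\in\mathcal H}\sum_i\epsilon_i\Psi(z_i)\Big)\le e^{8\eta}\sum_{v,v'\in\mathcal V}\prod_i\cosh\big(4\eta\{g_{v,v'}(X_i)-1\}\big).$$

By symmetrization, the expectation of the left side over the sample is at least $\mathbb E\exp(\eta\Gamma)$. The functions on the right are deterministic. For $4\eta A\le1$, we combine (14) with $\cosh x\le1+x^2$ on $[-1,1]$ to obtain

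$$\mathbb P(\Gamma>t/16)\le|\mathcal V|^2\exp\{8\eta+C\eta^2At-\eta t/16\}.$$

Choose $\eta=c/A$ with $c$ small. The right side is then at most $\exp\{CL(D+s)-ct/L^3\}$, which is at most $1/n$ when $C_0$ is large. ∎
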